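# LIMITS OF DERIVATIVE ESTIMATION FOR A PERIODIC POISSON INTENSITY FUNCTION UNDER $L^p$ DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-type estimators of the first two derivatives of a periodic Poisson intensity with known period are consistent wherever these derivatives exist. We determine how far this hypothesis can be weakened along the scale of $L^p$ derivatives. The estimators remain consistent for $p=1$. For $p<1$, no estimator is consistent almost everywhere for all locally integrable intensities that are almost everywhere $L^p$ differentiable. If the intensity has bounded variation, a nonlinear estimator restores consistency. Under uniform bounds on the intensity, its variation and its $L^p$ Taylor remainder of order $\beta$, we find the minimax rate for the derivative of order $r<\beta$, including its logarithmic factors, for every $0<p<1$. The rate has three regimes, with a transition at $p=(3r+1)/(2\beta+r+1)$. We also find the minimax rate of linear estimators, which is always slower by a power of the observation time.

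*Mathematics Subject Classification:* 60G55, 62G05, 62G20, 62C20.

*Keywords and Phrases:* periodic Poisson process, $L^p$ derivative, consistency, minimax lower bound, nonlinear estimator.

## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ whose intensity $\lambda$ is locally integrable and has a known period $\tau$. We extend $\lambda$ periodically to $\mathbf R$. One realization is observed on $[0,n]$, and we wish to estimate the derivative of order $r\ge1$ at a point $s\in[0,\tau)$.

Mangku, Syamsuri and Herniwati [13] took finite differences of the kernel estimator of Helmers *et al.* [9] and obtained consistency for $r=1,2$. Their smoothness hypothesis is only that $\lambda^{(r)}(s)$ exists. We ask how much of this hypothesis can be given up, by their estimators or by any others.

For a polynomial $P$ and $p>0$, write
$$R(x)=\lambda(s+x)-P(x),\qquad \|R\|_{p,h}=\Big(\frac1{2h}\int_{-h}^h|R(x)|^pdx\Big)^{1/p}.$$
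We say that $\lambda$ has an *$L^p$ derivative of order $r$* at $s$ if $\|R\|_{p,h}=o(h^r)$ as $h\downarrow0$ for some $P$ of degree at most $r$. This polynomial is unique, and the derivative is
$$\theta=P^{(r)}(0).$$
It equals $\lambda^{(r)}(s)$ when the latter exists. For $p\ge1$ the notion is due to Calderón and Zygmund [4]. As $p$ decreases, it allows taller and narrower bursts of intensity near $s$. Such singularities are studied in signal analysis by Jaffard *et al.* [10], who use a different, wavelet-based definition when $p<1$.

For a Taylor remainder of order $\beta$, the classical pointwise rate is $n^{-(\beta-r)/(2\beta+1)}$ (Stone [14]). Over convex classes, linear estimators of linear functionals are nearly minimax (Donoho and Liu [7]). Cai and Low [2] showed that finite unions of convex classes can require nonlinear estimators. For $p<1$ our classes are not convex, and to our knowledge their minimax rates have not been determined, either for Poisson processes or for densities or white noise.

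The closest methods come from two other problems. Estimating a location from the empirical characteristic function, when some observations have shifted means, is an idea developed by Cai and Jin [1] and Kotekal and Gao [11]; see also Diakonikolas *et al.* [6]. Priors with matching moments, and the gain from $n$ to $n\log n$, are known from the estimation of nonsmooth functionals [12], [3], [8]. We use both ideas. Here the perturbation need not be sparse, and it acts on many scales that share one bound on the variation. The competition between these scales produces the three regimes.

## 2. The estimators and main results

Let $K$ be a bounded symmetric probability density supported on $[-1,1]$. The estimators of [13] are
$$\hat\lambda^{(r)}_{n,K}(s)=\frac{\tau}{nh_n^{r+1}}\sum_{k=0}^\infty\int_0^nK_r\Big(\frac{x-s-k\tau}{h_n}\Big)N(dx),\qquad r=1,2,\tag{2.1}$$
where $K_1(x)=\frac12[K(x-1)-K(x+1)]$ and $K_2(x)=\frac14[K(x-2)+K(x+2)-2K(x)]$.

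Our estimator also uses finite differences with step $h$, but computes them on much narrower cells. Choose integers $d\ge r$ and $D\ge1$, a step $h$ with $(d+2)h\le\tau/2$, and a frequency $\omega>0$. Put $m=\lfloor n/\tau\rfloor-1$ and $\mu=mh/D$. Divide $W=[h,(d+2)h]$ into the cells
$$I_{jl}=\Big[\big(l+1+\tfrac{j-1}D\big)h,\ \big(l+1+\tfrac jD\big)h\Big),\qquad 1\le j\le D,\quad 0\le l\le d.$$
Let $N_{jl}=\sum_{k=0}^{m-1}N(s+k\tau+I_{jl})$, and write $f_{jl}$ for the mean of a function $f$ over $I_{jl}$.

For each $j$ there are unique numbers $c_{jl}$ such that
$$\sum_{l=0}^dc_{jl}Q_{jl}=h^rQ^{(r)}(0)\quad\text{for all polynomials $Q$ of degree at most } d.\tag{2.2}$$
Indeed, taking a moving average is an automorphism of this space of polynomials, and $d+1$ values determine a polynomial. After rescaling to $h=1$, the position and width of the cells range over a compact set, on which width zero is allowed. Hence the $|c_{jl}|$ are bounded in terms of $d$ alone.

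With $\mathrm i=\sqrt{-1}$, define
$$\hat\phi(u)=\frac1D\sum_{j=1}^D\prod_{l=0}^d\Big(1+\frac{\mathrm iuc_{jl}}\mu\Big)^{N_{jl}},\qquad \hat\theta=\frac{\arg\hat\phi(\omega)}{\omega h^r}.\tag{2.3}$$
The argument is the continuous branch on $[0,\omega]$ that starts at $0$. If $\hat\phi$ has a zero in that interval, put $\hat\theta=0$. As $\omega\downarrow0$, this estimator reduces to the linear finite difference
$$\tilde\theta=\frac1{mh^{r+1}}\sum_{j,l}c_{jl}N_{jl}.\tag{2.4}$$

**Theorem 2.1. (The limits of consistency)**

(i) *Let $r\in\{1,2\}$, and let $\lambda$ have an $L^1$ derivative $\theta$ of order $r$ at $s$. If $h_n\to0$ and $nh_n^{2r+1}\to\infty$, then the mean-squared error of (2.1) tends to $0$.*

(ii) *Let $r\ge1$, and let $T_n(s)$ be any estimators, jointly measurable in $s$ and the data. There is a $\tau$-periodic, locally integrable intensity with the following two properties. At almost every $s$ it has an $L^p$ derivative of order $r$ for every $p<1$. On a set of $s$ of positive measure, $T_n(s)$ does not converge in probability to that derivative.*

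(iii) *Let $\lambda$ have bounded variation over a period, and an $L^p$ derivative $\theta$ of order $r\ge1$ at $s$ for some $p>0$. Suppose that $h=h_n\to0$ and $nh_n^{3r+1}\to\infty$. Then (2.3), with $d=r$, $\omega=h^{-r}$ and $D=\lfloor mh^{2r+1}\rfloor$, converges to $\theta$ in probability.*

Next we consider rates. Fix $r\ge1$, $\beta>r$, $0<p<1$ and $L,M,V>0$. Let $\mathcal F$ consist of the $\tau$-periodic functions $0\le\lambda\le M$ that have total variation at most $V$ over a period and satisfy
$$\|R\|_{p,h}\le Lh^\beta,\qquad 0<h\le\tau/2,\tag{2.5}$$
for some polynomial $P$ of degree less than $\beta$. Their $L^p$ derivative of order $r$ at $s$ is $\theta=P^{(r)}(0)$. Put
$$p_*=\frac{3r+1}{2\beta+r+1}\in(0,1),\qquad \beta_*=\frac{2p\beta}{1+p}.$$

**Theorem 2.2. (The minimax rate)**

*As $n\to\infty$, with the infimum taken over all estimators,*
$$\inf_T\sup_{\lambda\in\mathcal F}\big(\mathbf E(T-\theta)^2\big)^{1/2}\asymp\psi_n:=
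\begin{cases}
(n\log n)^{-(\beta-r)/(3\beta+1)},&p<p_*,\\
(n\log^2n)^{-(\beta-r)/(3\beta+1)},&p=p_*,\\
n^{-(\beta_*-r)/(2\beta_*+1)},&p>p_*.
\end{cases}$$

Call an estimator *linear* if it has the form $c+\int_0^nf\,dN$ with nonrandom $c$ and $f$. This includes (2.1), for every kernel and every nonrandom bandwidth.

**Theorem 2.3. (The minimax rate of linear estimators)**

*As $n\to\infty$,*
$$\inf_{T\ \mathrm{linear}}\ \sup_{\lambda\in\mathcal F}\big(\mathbf E(T-\theta)^2\big)^{1/2}\asymp\psi_n^{\rm lin}:=
\begin{cases}
1,&p\beta<r,\\
(\log n)^{-(1-p)},&p\beta=r,\\
n^{-(p\beta-r)/(2p\beta+1)},&p\beta>r.
\end{cases}$$

The powers of $n$ in Theorem 2.2 agree at $p=p_*$. In particular, $\beta_*>r$ when $p\ge p_*$. Since $\beta_*>p\beta$, the ratio $\psi_n^{\rm lin}/\psi_n$ grows like a power of $n$, up to logarithms, for every $p<1$.

For example, let $r=1$ and $\beta=2$. For all $p<2/3$ the minimax rate is $(n\log n)^{-1/7}$, while for $p<1/2$ the maximal risk of linear estimators does not even tend to zero.

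The intensities used in both minimax lower bounds coincide with polynomials near $s$. Thus Theorems 2.2 and 2.3 remain true if $\mathcal F$ is restricted to intensities with an ordinary derivative at $s$, as in [13]. The estimators attaining the rates depend on the parameters of $\mathcal F$; we do not address adaptation.

## 3. Some Technical Lemmas

The first lemma bounds the error of $\hat\theta$. The other two construct priors that are hard to distinguish. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 3.1. (The error of $\hat\theta$)**

*Let $0\le\lambda\le M$ and $\omega\ge1$. Let $P$ have degree at most $d$, put $\theta=P^{(r)}(0)$, and let $v$ be the variation of $R$ on $W$. There are constants $c_0,C_0,C$, depending only on $d$ and $M$, for which the following holds. Put*
$$b=\frac1h\int_W\min(1,\omega|R|)\,dx+\frac{\omega v}D,\qquad \zeta=\frac{\omega^2}\mu,\qquad \sigma=\frac{e^{C_0\zeta}}{\sqrt D}.$$
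*For each integer $q\ge1$ there is $C_q=C_q(d,M)$ such that, if $b\le c_0$ and $\mu\ge C_q(1+\zeta)$, then some event $G$ satisfies*
$$\mathbf P(G^c)\le C_q\,\omega\sigma^{2q},\qquad \big(\mathbf E(\hat\theta-\theta)^2\mathbf 1_G\big)^{1/2}\le\frac{C(b+\sigma)}{\omega h^r}.$$

**Proof:** The $N_{jl}$ are independent Poisson variables with means $\mu(P_{jl}+R_{jl})$. Let $Z_j(z)$ be the $j$th product in (2.3), with $u$ replaced by a complex number $z$. The Poisson generating function and (2.2) give
$$\mathbf EZ_j(z)=\exp\{\mathrm iz(h^r\theta+e_j)\},\qquad e_j=\sum_lc_{jl}R_{jl}.$$
For $x\in I_{jl}$, the number $|R_{jl}|$ is at most $|R(x)|$ plus the variation of $R$ on $I_{jl}$. Averaging over each cell and summing, we obtain, for $\phi=\mathbf E\hat\phi$ and $0\le u\le\omega$,
$$|\phi(u)e^{-\mathrm iuh^r\theta}-1|\le\frac1D\sum_j\min(2,\omega|e_j|)\le\frac CD\sum_{j,l}\min(1,\omega|R_{jl}|)\le C_1b.\tag{3.1}$$
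Take $c_0=1/(4C_1)$.

Let $U$ be the set of complex numbers within distance $1$ of $[0,\omega]$. On $U$ we have $|1+\mathrm izc_{jl}/\mu|^2\le1+t$, where $t=C(1+\zeta)/\mu$. If $C_q$ is large, then $qt\le1$, so $(1+t)^q-1\le2qt$. Therefore
$$\mathbf E|Z_j(z)|^{2q}\le\exp\{2q(d+1)M\mu t\}=\exp\{2qC_0(1+\zeta)\},$$
which defines $C_0$.

Put $F=\hat\phi-\phi$. The $Z_j$ are independent, so the Marcinkiewicz–Zygmund inequality gives $\mathbf E|F(z)|^{2q}\le C_q\sigma^{2q}$ on $U$. In particular $\mathbf E|F(\omega)|^2\le C\sigma^2$. Since $F$ is entire, the sub-mean value inequality gives
$$\sup_{[0,\omega]}|F|^{2q}\le\frac1\pi\int_U|F|^{2q}.$$
The area of $U$ is at most $6\omega$. By Markov's inequality, the event $G=\{\sup_{[0,\omega]}|F|\le1/4\}$ satisfies the stated probability bound, after enlarging $C_q$.

On $G$, the curve $\hat\phi(u)e^{-\mathrm iuh^r\theta}$, $0\le u\le\omega$, starts at $1$ and stays within distance $1/2$ of $1$. Its continuous argument is therefore the principal one, and
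$$\omega h^r|\hat\theta-\theta|\le2\,|\hat\phi(\omega)e^{-\mathrm i\omega h^r\theta}-1|\le2\big(C_1b+|F(\omega)|\big).$$
This proves the lemma. ∎

**Lemma 3.2. (Priors with matching moments)**

*Let $B\ge3$ be odd and $0<\eta\le1$. There are probability measures $\pi_0,\pi_1$ on $[-B,B]$ whose moments agree up to order $B$, such that $\pi_0\{0\}\ge c$ and*
$$\int|t-i\eta|^q\,\pi_i(dt)\le C\eta\quad(i=0,1;\ 0<q\le2),\qquad \Big|\int t^jd(\pi_0-\pi_1)\Big|\le C\eta B^j\quad(j\ge1).\tag{3.2}$$
*The constants are absolute.*

**Proof:** Since $B$ is odd, $S(t)=t^{-1}\sin(B\arcsin(t/B))$ is a polynomial of degree $B-1$. It satisfies $|S(t)|\le\min(1,1/|t|)$ on $[-B,B]$ and $|S|\ge2/\pi$ on $[-1,1]$.

Let $Q$ have degree at most $B$, with $|Q(t)|\le1+t^2$ on $[-B,B]$. Then $|QS^2|\le2$ there. Bernstein's inequality for a polynomial $f$ states that
$$|f'(t)|\le(B^2-t^2)^{-1/2}\,(\deg f)\sup_{[-B,B]}|f|,\qquad |t|<B.$$
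It bounds $S'$ and $(QS^2)'$ on $[-1,1]$ by absolute constants. Hence $Q'=((QS^2)'-2QSS')/S^2$ is also bounded there, and $|Q(\eta)-Q(0)|\le C\eta$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-B,B]$ with
$$\int(1+t^2)\,d|\nu|\le C\eta,\qquad \int Q\,d\nu=Q(\eta)-Q(0)\quad\text{whenever }\deg Q\le B.$$
Thus $\delta_0+\nu^+$ and $\delta_\eta+\nu^-$ have the same moments of orders $0,\dots,B$. Their common mass lies in $[1,1+C]$. Normalizing them gives $\pi_0$ and $\pi_1$, and (3.2) follows from the bound on $\nu$. ∎

Write $\mathcal H^2=\int(\sqrt{d\mathbf P}-\sqrt{d\mathbf Q})^2$ for the squared Hellinger distance. It is subadditive over products, and $\mathcal H$ bounds the total variation distance. For Poisson processes with intensities $M/2$ and $M/2+g\ge0$ on a bounded set,
$$\mathcal H^2\le\int\big(\sqrt{M/2+g}-\sqrt{M/2}\big)^2\le\rho^2:=\frac2M\int g^2.\tag{3.3}$$

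**Lemma 3.3. (Distance between the mixtures)**

*Suppose that $B|g|\le M/2$ and $e\rho^2B\le1/2$. Let $\mathbf P_t$ be the law of the Poisson process with intensity $M/2+tg$. For the priors of Lemma 3.2,*
$$\mathcal H^2\Big(\int\mathbf P_t\,\pi_0(dt),\int\mathbf P_t\,\pi_1(dt)\Big)\le C\eta^2(e\rho^2B)^{B+1}.$$

**Proof:** The likelihood ratios $\Lambda_t=d\mathbf P_t/d\mathbf P_0$ satisfy $\mathbf E_0\Lambda_t\Lambda_{t'}=e^{\rho^2tt'}$. Also $\int\Lambda_t\,d\pi_0\ge\pi_0\{0\}\ge c$. Hence
$$\mathcal H^2\le C\,\mathbf E_0\Big(\int\Lambda_t\,d(\pi_0-\pi_1)\Big)^2=C\sum_{j>B}\frac{\rho^{2j}}{j!}\Big(\int t^jd(\pi_0-\pi_1)\Big)^2.$$
Now use (3.2) and $j!\ge(B/e)^j$, and sum the geometric series. ∎

## 4. Proof of Theorem 2.1

**Part (i).** Write $h=h_n$. We have $\int x^jK_r(x)dx=0$ for $j<r$, and $\int x^rK_r(x)dx=r!$. Each phase occurs $n/\tau+O(1)$ times in $[0,n]$, and $\int_{-3}^3\lambda(s+hx)dx=O(1)$. Thus the mean of (2.1) is
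$$\theta+O(h^{-r}\|R\|_{1,3h})+O(n^{-1}h^{-r})=\theta+o(1).$$
Its variance is $O(n^{-1}h^{-2r-1})=o(1)$.

**Part (ii).** We use a diagonal construction, as in slow-rate theorems such as [5]. Suppose that the assertion fails, and put
$$\Psi_n=\frac1\tau\int_0^\tau\min(1,|T_n(s)|)\,ds.$$
By dominated convergence, $\mathbf E_\lambda\Psi_n\to1$ if the $L^p$ derivatives of order $r$ equal $1$ almost everywhere for all $p<1$. Likewise $\mathbf E_\lambda\Psi_n\to0$ if they equal $0$ almost everywhere.

Start with $\lambda_0=1$ and $n_0=1$. We construct periodic step functions $\lambda_k=\lambda_{k-1}+f_k$, with $f_k\ge0$, and times $n_k>n_{k-1}$ such that $\mathbf E_{\lambda_k}\Psi_{n_k}>3/4$.

Given $\lambda_{k-1}$, let $g(x)=(x\bmod\delta)^r/r!$, where $\tau/\delta$ is an integer. Take $\delta$ so small that $A=\int_0^\tau g$ satisfies $\lceil n_{k-1}/\tau\rceil A\le2^{-k-2}$. The derivative of order $r$ of $\lambda_{k-1}+g$ is $1$ almost everywhere. So we can choose $n_k>n_{k-1}$ with $\mathbf E_{\lambda_{k-1}+g}\Psi_{n_k}>7/8$.

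For an integer $D$, put $\delta_k=2^{-k}/D$ and $w=\delta_k^{k^2}/D$. Let $U_1,\dots,U_D$ be independent with density $g/A$ on the circle $\mathbf R/\tau\mathbf Z$, and set
$$f=\frac A{Dw}\sum_{j=1}^D\mathbf 1_{[U_j,U_j+w]}.$$
Over $\lceil n_k/\tau\rceil$ periods, a process with intensity $f$ has a Poisson number of points, whose mean does not depend on $D$. Each point chooses a period, an index $j$ and an offset in $[0,w]$, uniformly and independently. Two points choose the same index with probability $O(1/D)$. When the indices are distinct, the positions are independent after averaging over the $U_j$.

The mixture law is therefore within $O(1/D)$, in total variation, of the Poisson law with intensity $w^{-1}\int_0^wg(\cdot-u)du$. This intensity tends to $g$ in $L^1$ as $D\to\infty$. Superposing an independent process with intensity $\lambda_{k-1}$ does not increase the distance. For large $D$, some realization $f_k$ of $f$ consequently satisfies $\mathbf E_{\lambda_{k-1}+f_k}\Psi_{n_k}>3/4$.

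Let $\lambda=1+\sum_kf_k$, which is locally integrable. The mass of $\lambda-\lambda_k$ on $[0,n_k]$ is at most $1/4$. Hence $\mathbf E_\lambda\Psi_{n_k}\ge1/2$ for all $k$.

The $\delta_k$-neighbourhood of the support of $f_k$ has measure at most $3\cdot2^{-k}$ per period. By the Borel–Cantelli lemma, almost every $s$ lies in only finitely many of these neighbourhoods and is not a jump point of any $f_k$. Fix such an $s$ and any $p<1$. For $k\ge1/(1-p)$, Hölder's inequality gives
$$\int_0^\tau f_k^p\le A^p(Dw)^{1-p}\le\delta_k^k.$$
It follows that $\int_{-h}^hf_k(s+x)^pdx\le h^k$ for all large $k$ and all $h\le\tau/2$, because the integral vanishes when $h\le\delta_k$. Each of the remaining functions $f_k$ is constant near $s$. By subadditivity of $t\mapsto t^p$, for every large $k_0$ and all sufficiently small $h$,
$$\int_{-h}^h|\lambda(s+x)-\lambda(s)|^pdx\le\sum_{k\ge k_0}h^k\le2h^{k_0}.$$
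Thus the $L^p$ derivative of order $r$ is zero almost everywhere. This forces $\mathbf E_\lambda\Psi_n\to0$, a contradiction.

**Part (iii).** We may assume $p\le1$, so that $\min(1,t)\le t^p$. In Lemma 3.1 we have $\zeta\le1$, $\mu\ge h^{-2r}\to\infty$ and $\omega h^r=1$. Moreover,
$$b\le C\big(h^{-r}\|R\|_{p,(r+2)h}\big)^p+\frac C{nh^{3r+1}}\to0,\qquad \omega\sigma^2\le\frac C{nh^{3r+1}}\to0.$$
The lemma with $q=1$ gives the assertion. ∎

## 5. Proof of Theorem 2.2

From now on $d=\lceil\beta\rceil-1$, $n$ is large, and constants may depend on $\tau,r,p,\beta,L,M,V$. Since $\lambda$ is bounded, (2.5) with $h=\tau/2$ bounds the coefficients of $P$. Hence $|\theta|$ and the variation of $R$ on $[0,\tau/2]$ are bounded uniformly over $\mathcal F$.

Given a target rate $\psi\le1$, put $H=\psi^{1/(\beta-r)}$ and $\gamma=p(\beta-r)/(1-p)$. To each scale $x\le H$ we attach the numbers
$$a=\psi x^r,\qquad \eta=(x/H)^\gamma,\qquad\text{which satisfy}\qquad a^p\eta^{1-p}=x^{p\beta}.\tag{5.1}$$
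Spikes of height $a/\eta$ covering a fraction $\eta$ of $[x,2x]$ have mean $a$, and they just meet (2.5) up to a constant. Note also that
$$\kappa:=3r+1-2\gamma\quad\text{has the sign of }p_*-p.$$
The theorem follows from the next two lemmas, in which $\psi=\psi_n$.

**Lemma 5.1. (Upper bound)**

*There is an estimator whose root mean-squared error is at most $C\psi_n$, uniformly over $\mathcal F$.*

**Proof:** Truncate $\hat\theta$ to a fixed interval containing all values of $\theta$. By (2.5),
$$b\le C(\omega h^\beta)^p+\omega v/D.$$
Suppose that
$$n^c\le\omega\le n,\qquad n^c\le D\le n,\qquad b\le c_0,\qquad C_0\zeta\le\tfrac14\log D.\tag{5.2}$$
Then $\sigma\le D^{-1/4}$ and $\mu/(1+\zeta)=\omega^2/(\zeta+\zeta^2)\to\infty$. Lemma 3.1, with $q$ large and fixed, shows that the truncated estimator has root mean-squared error at most
$$\frac{C(b+\sigma)}{\omega h^r}+\frac Cn.\tag{5.3}$$

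*Case $p>p_*$.* Take $h=n^{-1/(2\beta_*+1)}$, $\omega=h^{-\beta_*/2}$ and $D=\lceil h^{-\beta_*}\rceil$. Then $\zeta\asymp1$. Since $p(\beta-\beta_*/2)=\beta_*/2$, we have $b+\sigma\le Ch^{\beta_*/2}$. Thus (5.2) holds, and (5.3) is $O(h^{\beta_*-r})=O(\psi)$.

*Case $p<p_*$.* Take $h=H=(n\log n)^{-1/(3\beta+1)}$, $\omega=\varepsilon h^{-\beta}$ and $D=\lceil h^{-\beta}\rceil$, with $0<\varepsilon<1$. Then $b\le C\varepsilon^p$ and $\zeta\le C\varepsilon^2\log n$. For a small fixed $\varepsilon$, (5.2) holds and (5.3) is $O(h^{\beta-r})=O(\psi)$.

*Case $p=p_*$.* Here $nH^{3\beta+1}=(\log n)^{-2}$ and $\kappa=0$. Let $J=\lfloor\varepsilon\log n\rfloor$, and use the steps $h_k=H(d+2)^{-k}$ for $J\le k<2J$. Their windows have disjoint interiors, so the variations $v_k$ of $R$ on them satisfy $\sum v_k\le C$. Let $a_k,\eta_k$ be given by (5.1) at $x=h_k$, and take
$$\omega_k=\varepsilon\eta_k/a_k,\qquad D_k=\lceil(a_k\log n)^{-1}\rceil.$$
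By (5.1), $(\omega_kh_k^\beta)^p=\varepsilon^p\eta_k$. Therefore
$$b_k\le C\eta_k(1+v_k\log n),\qquad \zeta_k\le\frac{C\varepsilon^2\eta_k^2}{na_k^3h_k\log n}=C\varepsilon^2\log n.$$
We have $n^{-C\varepsilon}\le\eta_k\le n^{-c\varepsilon}$ and $D_k\ge H^{-\beta}/\log n$. For a small fixed $\varepsilon$, it follows that (5.2) holds for every $k$, and that $\sigma_k\le D_k^{-1/4}\le\eta_k$.

Since $\omega_kh_k^r=\varepsilon\eta_k/\psi$, the $k$th estimator has root mean-squared error $O(\psi(1+v_k\log n))$. By Minkowski's inequality, the average of these $J$ estimators has error $O(\psi(1+J^{-1}\log n))=O(\psi)$. ∎

**Lemma 5.2. (Lower bound)**

*There is $c>0$ such that, for all large $n$ and every estimator $T$,*
$$\sup_{\lambda\in\mathcal F}\mathbf P_\lambda(|T-\theta|\ge c\psi_n)\ge1/8.$$

**Proof:** *Step 1: the scales.* In all three regimes $n^c\le nH^{2\beta+1}\le n$. Put
$$J=\Big\lceil\frac{\log_2(nH^{2\beta+1})}{2r+1}\Big\rceil\asymp\log n,\qquad x_k=2^{k-J}H\quad(0\le k\le J).$$
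Let $a_k,\eta_k$ be given by (5.1) at $x=x_k$. Then
$$na_k^2x_k\asymp2^{(2r+1)k}.\tag{5.4}$$
If $\psi=n^{-(\alpha-r)/(2\alpha+1)}$ with $r<\alpha<\beta$, then (5.4) and (5.1) give
$$x_0\asymp n^{-1/(2\alpha+1)},\qquad a_0\asymp x_0^\alpha,\qquad \eta_0\asymp x_0^{p(\beta-\alpha)/(1-p)}.\tag{5.5}$$

For $0\le k<J$, set $B_k=2k+3$ and $D_k=\lceil B_kna_k^2x_k/\eta_k^2\rceil$. By (5.4), the rounding changes $D_k$ by at most a constant factor. The key estimate is
$$\sum_{k<J}D_ka_k\asymp nH^{3\beta+1}\sum_{k<J}(k+1)2^{(k-J)\kappa}\le C.\tag{5.6}$$
For $p<p_*$, the sum on the right is $O(J)$ and $nH^{3\beta+1}=1/\log n$. For $p=p_*$, it is $O(J^2)$ and $nH^{3\beta+1}=1/\log^2n$. For $p>p_*$, it is of the order of its first term, so the left side is $O(D_0a_0)=O(a_0/\eta_0^2)$. This is bounded, because (5.5) with $\alpha=\beta_*$ gives $\eta_0^2\asymp a_0$.

*Step 2: the priors.* Divide $[x_k,x_{k+1})$ into $D_k$ equal cells. Under hypothesis $i\in\{0,1\}$, define a random function $\xi$ as follows.

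- On $[0,x_0)$, put $\xi=i$.
- On the $j$th cell of $[x_k,x_{k+1})$, put $\xi=t_{kj}/\eta_k$. The $t_{kj}$ are independent, and $t_{kj}$ has the law $\pi_i$ of Lemma 3.2 with parameters $B_k,\eta_k$.
- On $[H,\tau/2]$, put $\xi=0$.

For a small constant $\varepsilon>0$, let
$$\lambda(s+x)=M/2+\varepsilon\psi x^r\xi(|x|),\qquad |x|\le\tau/2,\tag{5.7}$$
and extend $\lambda$ periodically. Its Taylor polynomial at $s$ is $M/2+i\varepsilon\psi x^r$, so $\theta=\theta_i:=i\,r!\,\varepsilon\psi$. The remainder is $R(x)=\varepsilon\psi x^r(\xi(|x|)-i)$. The constants below do not depend on $\varepsilon$.

*Step 3: membership in $\mathcal F$.* By (5.4), (5.6) and $a_k\le1$,
$$\Big(\frac{a_kB_k}{\eta_k}\Big)^2\le\frac{B_ka_k\cdot D_ka_k}{na_k^2x_k}\le C.$$
Thus $0\le\lambda\le M$ for every realization, if $\varepsilon$ is small.

The variation of $\lambda$ over a period is at most
$$C\varepsilon\Big(1+\sum_{k,j}\frac{a_k}{\eta_k}|t_{kj}-i\eta_k|\Big).$$
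By (3.2) and (5.6), its expectation is at most $C\varepsilon$.

To check (2.5), put $X_k=(D_k\eta_k)^{-1}\sum_j|t_{kj}-i\eta_k|^p$. By (3.2) and (5.4), $\mathbf EX_k\le C$ and $\operatorname{Var}X_k\le C/(D_k\eta_k)\le C2^{-k}$. Hence
$$\mathbf E\max_kX_k\le C+\Big(\sum_k\operatorname{Var}X_k\Big)^{1/2}\le C.$$
By (5.1),
$$\int_{x_k\le|x|<x_{k+1}}|R|^p\le C\varepsilon^px_k^{p\beta+1}X_k.$$
Also $R=0$ for $|x|<x_0$, and $|R(x)|\le\varepsilon\psi|x|^r\le\varepsilon|x|^\beta$ for $|x|\ge H$. Summing over the scales gives
$$\|R\|_{p,h}^p\le C\varepsilon^p\big(1+\max_kX_k\big)h^{p\beta}\quad\text{for all }h\le\tau/2.$$
By Markov's inequality, for small $\varepsilon$ each prior gives $\mathcal F$ probability at least $9/10$.

*Step 4: the mixtures are close.* For a cell $I$, consider the observations in $(s+(I\cup-I)+\tau\mathbf Z)\cap[0,n]$. Under either mixture, these are independent for different cells, and independent of the remaining observations.

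For a cell at scale $k$, apply Lemma 3.3 with $g$ the periodic extension of $g(s+x)=\varepsilon\psi x^r/\eta_k$ on this set. Step 3 gives $B_k|g|\le M/2$, and
$$\rho^2\le C\varepsilon^2\frac{na_k^2x_k}{\eta_k^2D_k}\le\frac{C\varepsilon^2}{B_k}.$$
The region $|x|<x_0$ contributes at most $C\varepsilon^2na_0^2x_0\le C\varepsilon^2$ to $\mathcal H^2$, by (3.3). The region $|x|\ge H$ contributes nothing. Since $D_k\eta_k^2\le CB_k2^{(2r+1)k}$, the two mixtures satisfy
$$\mathcal H^2\le C\varepsilon^2+C\sum_{k\ge0}(2k+3)\,2^{(2r+1)k}(C\varepsilon^2)^{2k+4}.$$
For small $\varepsilon$ this is at most $1/4$.

The two error probabilities of the test $\mathbf 1\{T>\theta_1/2\}$ then sum to at least $1/2$. So, under one of the mixtures, $|T-\theta_i|\ge\theta_1/2$ with probability at least $1/4$. Removing the event $\lambda\notin\mathcal F$ leaves probability at least $1/4-1/10>1/8$. This proves the lemma, and with it Theorem 2.2. ∎

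## 6. Proof of Theorem 2.3

Again we prove the two bounds separately.

**Lemma 6.1. (Upper bound for linear estimators)**

*There is a linear estimator whose root mean-squared error is at most $C\psi_n^{\rm lin}$, uniformly over $\mathcal F$.*

**Proof:** If $p\beta<r$, use the estimator $0$. Otherwise use (2.4) with $D=1$. Its standard deviation is at most $C(nh^{2r+1})^{-1/2}$. By (2.5), $\sup_W|R|\le Ch^\beta+v$. Its absolute bias is therefore at most
$$Ch^{-r-1}\int_W|R|\le Ch^{p\beta-r}(h^\beta+v)^{1-p}.$$
If $p\beta>r$, take $h=n^{-1/(2p\beta+1)}$.

If $p\beta=r$, average the estimators with steps $h_k=(d+2)^{-k}$, $J\le k<2J$, where $J=\lfloor\varepsilon\log n\rfloor$. For small fixed $\varepsilon$, the standard deviation is $O(n^{-1/4})$. The windows have disjoint interiors, so $\sum_k(h_k^\beta+v_k)\le C$. By concavity of $t\mapsto t^{1-p}$, the bias is $O(J^{-(1-p)})$. ∎

**Lemma 6.2. (Lower bound for linear estimators)**

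*Every linear estimator has maximal root mean-squared error over $\mathcal F$ at least $c\psi_n^{\rm lin}$.*

**Proof:** Take $\psi=\psi_n^{\rm lin}$ if $p\beta\ge r$, and $\psi=\min(1,\tau/2)^{\beta-r}$ otherwise. Define $H,J,x_k,a_k,\eta_k$ as in Section 5. Then $J\asymp\log n$, and (5.4) and (5.5) still apply. We have
$$\sum_{k<J}\frac{a_k}{\eta_k}=H^\beta\sum_{k<J}2^{(J-k)(p\beta-r)/(1-p)}\le C.\tag{6.1}$$
For $p\beta<r$, this follows by summing a geometric series. For $p\beta=r$, we have $H^\beta=1/\log n$. For $p\beta>r$, the left side is $O(a_0/\eta_0)$, which is bounded by (5.5) with $\alpha=p\beta$.

Identify the endpoints of $[x_k,x_{k+1})$, and let $A_k$ be a uniformly rotated arc of length $\eta_kx_k$ on the resulting circle. Define $\lambda$ by (5.7), with
$$\xi=1\ \text{ on }[0,x_0),\qquad \xi=1-\eta_k^{-1}\mathbf 1_{A_k}\ \text{ on }[x_k,x_{k+1}),\qquad \xi=0\ \text{ on }[H,\tau/2].$$
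Each $A_k$ consists of at most two intervals. By (6.1), both $\sup|\lambda-M/2|$ and the variation of $\lambda$ are at most $C\varepsilon$. By (5.1), $\|R\|_{p,h}\le C\varepsilon h^\beta$. For small $\varepsilon$, every realization therefore belongs to $\mathcal F$ and has $\theta=\theta_1=r!\,\varepsilon\psi$. The mean intensity is
$$\bar\lambda(s+x)=M/2+\varepsilon\psi x^r\mathbf 1\{|x|<x_0\},\qquad |x|\le\tau/2.$$

Let $T=c+\int_0^nf\,dN$. We may assume $f\in L^2$, since otherwise the risk at the constant intensity $M/2\in\mathcal F$ is infinite. The quantity
$$\mathbf E_\lambda(T-\theta_1)^2=\Big(c+\int_0^nf\lambda-\theta_1\Big)^2+\int_0^nf^2\lambda$$
is convex in $\lambda$. By Jensen's inequality, the maximal mean-squared error is at least
$$\max\big\{\mathbf E_{\bar\lambda}(T-\theta_1)^2,\ \mathbf E_{M/2}T^2\big\}.$$
By (3.3) and (5.4), these two laws satisfy $\mathcal H^2\le C\varepsilon^2\le1/4$ for small $\varepsilon$. The test $\mathbf 1\{T>\theta_1/2\}$ now shows that the maximum is at least $\theta_1^2/16$. This proves the lemma, and with it Theorem 2.3. ∎
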